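# Identification of "Causes of Effects" from Proxy Covariates Contaminated by Unknown Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation can be identified under unmeasured confounding from a proxy covariate that depends on the other variables only through the response type. We ask what remains identifiable when no recorded covariate has this property. We let $k$ latent factors shift the conditional mean of the proxy additively, with unknown loadings and arbitrary dependence on the treatment and the response type. Consider a binary treatment and outcome, a proxy with $d+1$ values, and an auxiliary variable with $r\ge2$ values. We prove that the probabilities of causation are generically identifiable if and only if either $d\ge k+3$ and $3k\le 8r-12$, or $d=k+2$ and $k\le\max\{0,2r-5\}$. For arbitrary finite treatments, outcomes and sets of response types, and a proxy with enough values, we give an exact counting criterion. For a binary complete mediator, we show that a five-valued proxy and a three-valued covariate generically tolerate one-factor violations, of specified forms, of both independence conditions in the existing two-step method.

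## 1 INTRODUCTION

Whether a treatment was responsible for an observed outcome is a question about "causes of effects" (CoE). It is measured by the probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) (Pearl, 2009). These probabilities of causation (PCs) involve two potential outcomes of the same subject, so data usually only bound them (Tian and Pearl, 2000). Mediators narrow the bounds but rarely close them (Dawid et al., 2024).

One route to point identification restricts the possible response types, as monotonicity does. Koch and Imai (2026) characterize the restrictions that suffice without confounding. Another route uses covariates or several trials (Shingaki and Kuroki, 2021, 2023; Wu and Mao, 2025).

Shingaki and Kuroki (2024) identify the response types of a confounded link from a three-valued proxy and a binary auxiliary variable, and chain two such steps through a mediator. Their proxy must be *valid*: given the response type, it is independent of the treatment and the auxiliary variable. This is demanding, because a covariate that tracks a confounder will normally track more of it than a four-valued type. They suggest genome-wide data as a source of candidates and leave the selection of proxies open.

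Invalid proxies have been studied for average effects. Kummerfeld et al. (2024) and Xie et al. (2024) search for valid proxies in linear models. Rakshit et al. (2025) and Yu et al. (2025) allow some candidates to be invalid. These methods need some candidates to be valid, and they do not recover joint probabilities of potential outcomes.

In this paper, every candidate may be invalid. We assume instead that the violations act additively through $k$ unknown directions, and ask when the data reveal how to cancel them. The results are as follows.

(1) When the types remain distinguishable after these directions are removed, an observable rank condition identifies the joint probabilities of potential outcomes, without knowledge of $k$. For positive categorical distributions, the condition is also necessary (Theorem 1).

(2) For any finite set of response types and a categorical proxy with enough values, we give a necessary and sufficient count for generic identification (Theorem 2). For a binary treatment and outcome, we classify every proxy size (Theorem 3). The number of tolerated factors can exceed twice the number of values of the auxiliary variable.

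(3) The covariate-mediator method generically survives one contaminating factor in each step, provided that the second factor depends only on the treatment and the covariate (Theorem 4).

Identifying factors by prescribed zeros is classical (Anderson and Rubin, 1956). The matching argument behind Theorem 2 follows one used for matrices with prescribed zeros in coding theory (Dau et al., 2014). The geometry behind Theorem 3(b) is that of the four subspace problem (Gelfand and Ponomarev, 1970). The proofs use only Hall's theorem and standard linear algebra and calculus.

## 2 PRELIMINARIES

Let $A$ be a treatment with $J\ge2$ values, and $Y$ an outcome with $L\ge2$ values. The *response type* $U=(Y_a)_a$ lies in a known set $\mathcal U$ of $N$ types. We assume consistency, $Y=Y_A$, and allow arbitrary confounding.

Let $R$ be an observed auxiliary variable with $r$ values, and put $O=(R,A,Y)$. We call a pair $(a,y)$ a *cell* and a value $o=(j,a,y)$ of $O$ a *state*. The state is *compatible* with type $u$ if $u$ responds to $a$ with $y$.

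The set $C_u$ of states compatible with $u$ has $\ell=Jr$ elements. Write $C_I=\bigcup_{u\in I}C_u$ and $n=|C_{\mathcal U}|$. We assume that these $n$ states have positive probability. We also assume that two of the sets $C_u$ overlap, since otherwise $U$ is observed.

The target is the $n\times N$ matrix $\Pi$ with columns
$$\pi_u(o)=p(u\mid o).$$
It determines $p(o,u)$. The column $\pi_u$ vanishes outside $C_u$, and $\sum_u\pi_u=\mathbf 1$.

In the *binary case*, $J=L=2$ and all four types are allowed. The pair $(Y_{a_0},Y_{a_1})$ equals $u_1=(y_0,y_0)$, $u_2=(y_0,y_1)$, $u_3=(y_1,y_0)$ or $u_4=(y_1,y_1)$. Then
$$\mathrm{PN}=p(u_2\mid a_1,y_1),\qquad \mathrm{PS}=p(u_2\mid a_0,y_0),\qquad \mathrm{PNS}=p(u_2).$$

## 3 PROBLEM SETTING

We observe $O$ and an integrable vector $Z\in\mathbb R^d$ of candidate proxies. A covariate with $d+1$ values is coded by $d$ indicators.

**Condition 1.** There are vectors $q_u\in\mathbb R^d$, a $d\times k$ matrix $B$, and vectors $h(o,u)\in\mathbb R^k$ such that, for compatible $o$ and $u$,
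$$E[Z\mid o,u]=q_u+B\,h(o,u).\tag{1}$$

All of $q_u$, $B$ and $h$ are unknown. A valid proxy has $k=0$. Equation (1) holds whenever $Z=q_U+B\xi+\epsilon$ and $E[\epsilon\mid O,U]=0$, whatever the dependence of $\xi$ on $(O,U)$. For example, $\xi$ may contain ancestry components that shift every genotype, or the treatment itself. Linear combinations of $Z$ orthogonal to the columns of $B$ are valid in mean, but the analyst does not know which combinations these are.

The next condition says that the contamination cannot imitate a difference between types.

**Condition 2.** The following $(d+1)\times(N+k)$ matrix has full column rank:
$$\Lambda=\begin{pmatrix}1&\cdots&1&0\\ q_{u_1}&\cdots&q_{u_N}&B\end{pmatrix}.$$

Let $\mathcal M(d,k)$ be the model in which $Z$ has $d+1$ values, Condition 1 holds, and $p(o,u,z)>0$ for all compatible $o,u$ and all $z$. Condition 2 is not imposed. The parameter $\theta=(p(o),\Pi,q,B,h)$ ranges over an open subset of an affine space.

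A quantity is *identifiable at $\theta$* if it has the same value at every parameter of the model that gives the same law of $(O,Z)$. It is *generically identifiable* if this holds for Lebesgue-almost every $\theta$ (cf. Allman et al., 2009).

## 4 IDENTIFICATION

Let $M$ be the $n\times(d+1)$ matrix with rows $(1,E[Z\mid o]^\top)$, and let $\mathcal V$ be its column space. Define
$$\mathcal V_u=\{f\in\mathcal V: f(o)=0\text{ for all }o\notin C_u\}.$$
These spaces depend only on the observed distribution.

**Condition 3.** The subspaces $\mathcal V_u$, $u\in\mathcal U$, are linearly independent.

**Theorem 1.**

*(i) Under Conditions 1–3, $(\pi_u)_u$ is the unique solution of*
$$\pi_u\in\mathcal V_u,\qquad \sum_u\pi_u=\mathbf 1.\tag{2}$$
*Hence $p(o,u)$ is identifiable among all distributions that satisfy Conditions 1 and 2 with any number of factors.*

*(ii) If $\theta\in\mathcal M(d,k)$ satisfies Condition 2 but not Condition 3, then $\Pi$ is not identifiable at $\theta$.*

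All proofs are in Supplementary Material A. Theorem 1 gives the following procedure, whose sample version is treated in Supplementary Material B.

**Algorithm 1** Identification of $p(o,u)$.

1. Compute the column space $\mathcal V$ of $M$ and its subspaces $\mathcal V_u$.
2. Check that $\dim\sum_u\mathcal V_u=\sum_u\dim\mathcal V_u$.
3. Solve the linear system (2), and return $p(o,u)=p(o)\pi_u(o)$.

The classical rule of factor analysis would require each $\mathcal V_u$ to be a line. Condition 3 is weaker, because it uses the fact that probabilities sum to one. The next theorem determines how much contamination it allows.

**Theorem 2.** *Let $d\ge N+k-1$ and $t=\max\{1,\ N+k-(n-\ell)\}$. Then $\Pi$ is generically identifiable in $\mathcal M(d,k)$ if and only if*
$$t\,(|I|-1)\le |C_I|-\ell\quad\text{for every nonempty }I\subseteq\mathcal U.\tag{3}$$
*If (3) holds, then Conditions 2 and 3 hold almost everywhere. If it fails, then $\Pi$ is identifiable almost nowhere.*

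**Corollary 1.** *Criterion (3) takes the following forms.*

*(a) If all $N=L^J$ types are allowed, it is $(N-1)(N+k)\le NJ(L-1)r$.*

*(b) For a binary treatment and outcome with $u_3$ excluded, it is $k\le3r-3$.*

*(c) Let the treatment be binary, and let the outcome be the pair $(S,Y)$ of a binary complete mediator and a binary response. There are $N=12$ types, and the criterion is $11(k+12)\le72r$.*

In the binary case, (a) reads $3(k+4)\le8r$. That is, the generic rank $k+4$ of $M$ may be up to two thirds of its number $4r$ of rows.

Theorem 2 needs four proxy values when $k=0$, whereas Shingaki and Kuroki (2024) need only three. Their saving extends to contaminated proxies, with a different threshold.

**Theorem 3.** *Consider the binary case with $r\ge2$. Each of $\Pi$, PN, PS and PNS is generically identifiable in $\mathcal M(d,k)$ if and only if*

*(a) $d\ge k+3$ and $3k\le8r-12$, or*

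*(b) $d=k+2$ and $k\le\max\{0,2r-5\}$.*

Theorem 1 of Shingaki and Kuroki (2024) corresponds to $(d,k,r)=(2,0,2)$. With the same binary auxiliary variable, a five-valued proxy tolerates one factor.

Table 1: Largest number of factors allowed by Theorem 3.

| $r$ | 2 | 3 | 4 | 5 | 6 | 12 |
|---|---|---|---|---|---|---|
| Proxy with $k+3$ values | 0 | 1 | 3 | 5 | 7 | 19 |
| Proxy with at least $k+4$ values | 1 | 4 | 6 | 9 | 12 | 28 |

We now turn to the covariate-mediator setting. Let $X\to S\to Y$ be binary with complete mediation, $Y_x=Y_{S_x}$. Put $V=(S_{x_0},S_{x_1})$ and $U=(Y_{s_0},Y_{s_1})$, and let $W$ be a covariate.

Shingaki and Kuroki (2024) assume that $Z$ is independent of $(X,S)$ given $(U,W)$, and that $U$ is independent of $(X,W)$ given $V$. We weaken both assumptions. Below, all terms are unknown, $h$ and $\psi$ are scalar, and the vectors $b_w$ and $b$ sum to zero.

**Condition 4.** $p(z\mid x,w,s,u)=q_{uw}(z)+b_w(z)\,h(x,w,s,u)$.

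**Condition 5.** $p(u\mid x,w,v)=q_v(u)+b(u)\,\psi(x,w)$.

**Theorem 4.** *Let $Z$ have at least five values and $W$ at least three. Consider the model in which $p(x,w,v)$ is unrestricted, Conditions 4 and 5 hold, and all these probabilities are positive. Then $p(x,w,u,v)$ is generically identifiable, and so are the PN, PS and PNS of $X$ for $Y$.*

In the second step, the proxy is the recovered type $U$, which has exactly four values. That step therefore rests on the geometry of Theorem 3(b).

## 5 NUMERICAL EXAMPLE

Consider the binary case with $r=2$ and eight equally likely states. Let $Z$ have five values, and let $\tau=1\{a=a_1\}$. The probabilities $p(z_1\mid o,u),\dots,p(z_4\mid o,u)$, multiplied by 20, are
$$1+4\cdot1\{u\in\{u_2,u_4\}\}+\tau,\quad 1+4\cdot1\{u\in\{u_3,u_4\}\}+\tau,\quad 1+4\cdot1\{u=u_1\}+\tau,\quad 1+\tau.$$
Conditions 1 and 2 hold with $k=1$. Treatment shifts the law of $Z$ by $(1,1,1,1,-4)/20$, so no nontrivial grouping of the five values is a valid proxy.

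Table 2: True type probabilities and observed values $m_i=20\,p(z_i\mid o)$.

| $(R,A,Y)$ | True type probability | $m_1$ | $m_2$ | $m_3$ | $m_4$ | $m_5$ |
|---|---|---|---|---|---|---|
| $(1,a_0,y_0)$ | $\pi_{u_2}=1/2$ | 3 | 1 | 3 | 1 | 12 |
| $(2,a_0,y_0)$ | $\pi_{u_2}=3/4$ | 4 | 1 | 2 | 1 | 12 |
| $(1,a_0,y_1)$ | $\pi_{u_3}=1/4$ | 4 | 5 | 1 | 1 | 9 |
| $(2,a_0,y_1)$ | $\pi_{u_3}=1/2$ | 3 | 5 | 1 | 1 | 10 |
| $(1,a_1,y_0)$ | $\pi_{u_3}=1/4$ | 2 | 3 | 5 | 2 | 8 |
| $(2,a_1,y_0)$ | $\pi_{u_3}=1/2$ | 2 | 4 | 4 | 2 | 8 |
| $(1,a_1,y_1)$ | $\pi_{u_2}=1/2$ | 6 | 4 | 2 | 2 | 6 |
| $(2,a_1,y_1)$ | $\pi_{u_2}=3/4$ | 6 | 3 | 2 | 2 | 7 |

The true values are $\mathrm{PN}=5/8$ and $\mathrm{PNS}=5/16$, and the causal risk difference is $1/8$.

Suppose that an analyst merges $z_3,z_4,z_5$ and treats the resulting three-valued proxy as valid. The merged table is fitted exactly by a positive valid-proxy model, in which $u_1,\dots,u_4$ have $(m_1,m_2)=(2,1),(6,1),(2,5),(6,5)$. That model gives $\mathrm{PN}=3/8$, $\mathrm{PNS}=3/16$ and a risk difference of $-1/8$. The merged data give no warning, yet PN falls below one half and the effect changes sign.

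For the full table, $\mathcal V$ is spanned by the $\pi_u$ and $\tau$. Suppose that $\sum_v c_v\pi_v+c\tau$ vanishes outside $C_u$. The type probabilities vary with $R$ in each cell, so $c_v=0$ for both types in the untreated cell outside $C_u$. Likewise, $c_v=-c$ for both types in the treated cell outside $C_u$. These cells share a type, so $c=0$.

Thus $\mathcal V_u$ is spanned by $\pi_u$, the $\pi_u$ are linearly independent, and Condition 3 holds. Algorithm 1 returns the true column
$$\pi_{u_2}=1-(m_2+m_3-2m_4)/4.$$

## 6 DISCUSSION

A valid proxy need not be among the recorded covariates. Under Conditions 1 and 2, the incompatibility of certain types with certain outcomes can determine the valid combinations. Theorems 2 and 3 give the exact point at which this generically stops working.

Conditions 1 and 2 remain substantive assumptions. They are refuted if (2) has no nonnegative solution, but the data cannot verify them. Generic results also exclude special distributions. For example, suppose that $Y$ itself is a contaminating factor in the binary case. Then the indicators of $y_0$ and $y_1$ give a solution of (2) in which nobody is affected, so Condition 3 fails whenever someone is. This failure is visible in Step 2 of Algorithm 1.

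We have not classified proxies with $d<N+k-1$ outside the binary case. Nor have we studied finite-sample accuracy or estimation of the rank of $M$.

# Supplementary Material

## A PROOFS OF THEOREMS

Put $H(o)=\sum_u\pi_u(o)h(o,u)$. Regard $H$ as an $n\times k$ matrix, and let $G=[\Pi,H]$. Averaging (1) over $u$ gives
$$E[Z\mid o]=\sum_u\pi_u(o)q_u+BH(o),\qquad M=G\Lambda^\top.\tag{A.1}$$
We call $(\Pi,q,B,H)$ a *representation* of these conditional means. Here $\Pi$ is understood to have row sums one and to be positive exactly at compatible pairs.

The map $\theta\mapsto(\Pi,q,B,H)$ is a submersion, so preimages of null sets are null. The exceptional sets below are semialgebraic, and hence measurable.

**Lemma A.1.** *Let $\theta\in\mathcal M(d,k)$. Every representation $(\Pi',q',B',H')$ of the same conditional means that is close enough to that of $\theta$ comes from some $\theta'\in\mathcal M(d,k)$ with the same law of $(O,Z)$.*

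*Proof.* Keep $p(o)$, and set
$$h'(o,u)=h(o,u)+H'(o)-\sum_v\pi'_v(o)h(o,v).$$
Then $h'$ averages to $H'$ under $\Pi'$. It is close to $h$, so all probabilities stay positive. Since $Z$ is categorical, its conditional means determine its conditional law. □

### A.1 Proof of Theorem 1

(i) By Condition 2 and (A.1), $\mathcal V$ is the column space of $G$. Thus the true columns solve (2), as do those of any competing distribution that satisfies Conditions 1 and 2. The difference of two solutions is a family $\delta_u\in\mathcal V_u$ with $\sum_u\delta_u=0$. By Condition 3, it is zero.

(ii) Take such a family that is not zero. Write its matrix of columns as $\Delta=G\Omega$, and let $T_\varepsilon=I+\varepsilon[\Omega,0]$. Then
$$GT_\varepsilon=[\Pi+\varepsilon\Delta,\ H].$$
For small $\varepsilon$, the matrix $\Pi+\varepsilon\Delta$ has the same zero pattern and row sums as $\Pi$. Replace $[q,B]^\top$ by $T_\varepsilon^{-1}[q,B]^\top$. The conditional means do not change, and Lemma A.1 applies. □

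### A.2 Proof of Theorem 2

Since $d+1\ge N+k$, Condition 2 holds almost everywhere. There $\mathcal V$ is the column space of $G$.

*Necessity.* Suppose that Condition 3 holds on a set of positive measure. Since $H$ is unrestricted, we can choose a point of this set at which Condition 2 holds and
$$\operatorname{rank}G=\min\{n,\ \operatorname{rank}\Pi+k\}.$$
Condition 3 makes the nonzero vectors $\pi_u$ independent. It also excludes $\mathcal V=\mathbb R^n$, because two of the sets $C_u$ overlap. Hence $\dim\mathcal V=N+k$. The space $\mathcal V_u$ contains $\pi_u$ and is cut out of $\mathcal V$ by $n-\ell$ equations, so $\dim\mathcal V_u\ge t$.

Fix $u\in I$. The space $\bigoplus_{v\in I\setminus\{u\}}\mathcal V_v$ has dimension at least $t(|I|-1)$, and its vectors vanish outside $C_I$. If one of them also vanishes on $C_I\setminus C_u$, it lies in $\mathcal V_u$ and is therefore zero. Thus restriction to these $|C_I|-\ell$ states is injective, which proves (3).

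Consequently, if (3) fails, Condition 3 fails almost everywhere, and Theorem 1(ii) applies.

*Sufficiency.* Call an $n\times(N+k)$ matrix $G$ *patterned* if its column $u$ vanishes outside $C_u$ for each $u\in\mathcal U$. Let $G_{-u}$ consist of its rows outside $C_u$. Call $G$ *good* if the linear map
$$(\xi_u)_u\longmapsto\Big((G_{-u}\xi_u)_u,\ \sum_uG\xi_u\Big),\qquad \xi_u\in\mathbb R^{N+k},$$
is injective. Equivalently, $G$ has full column rank and its column space satisfies Condition 3.

The entries of this map are linear in $G$. So if one patterned matrix is good, almost all are. Rescaling rows preserves goodness, so almost every $[\Pi,H]$ is then good as well. It remains to construct one good matrix.

Let $D=n-\ell+t$. Then $D\ge N+k$, and (3) with $I=\mathcal U$ gives $D\ge tN$. Form an $n\times D$ matrix $G^*$ with a block of $t$ columns supported on $C_u$ for each $u$, and $D-tN$ unrestricted columns. Treat the permitted entries as independent variables.

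Deleting the rows in $C_u$ and the block of $u$ leaves a square matrix of order $n-\ell$. By Hall's theorem (Hall, 1935), its determinant is a nonzero polynomial if every set of columns has permitted entries in at least as many rows. This is clear for a set that contains an unrestricted column. A set drawn from exactly the blocks in $I'\not\ni u$ has at most $t|I'|$ columns. By (3),
$$t|I'|\le|C_{I'\cup\{u\}}|-\ell=|C_{I'}\setminus C_u|,$$
and the right side is the number of rows that the set meets.

Choose the entries so that all $N$ determinants are nonzero. If $G^*\xi$ vanishes outside $C_u$, then $\xi$ is supported on the block of $u$. Applying this to two different types shows that $G^*$ is injective. It follows that the subspaces $\mathcal V_u$ of its column space are spanned by the separate blocks, and so are independent.

Keep one column from each block and any $k$ other columns. This shrinks each $\mathcal V_u$, so the resulting patterned matrix is good.

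Finally, let $\theta$ satisfy Condition 2 and have a good $G$. Then $\operatorname{rank}M=N+k$. For any competitor in $\mathcal M(d,k)$, the identity $M=G'\Lambda'^\top$ forces $G'$ to have column space $\mathcal V$, because $G'$ has only $N+k$ columns. So $\Pi'$ solves (2) and equals $\Pi$. □

### A.3 Proof of Corollary 1

Let $c(I)$ be the number of cells met by $I$, so that $|C_I|-\ell=r(c(I)-J)$. Suppose that the ratio
$$\rho(I)=\frac{|I|-1}{c(I)-J},\qquad |I|\ge2,$$
is largest at $I=\mathcal U$. Then (3) reduces to $t(N-1)\le n-\ell$. This is equivalent to
$$(N-1)(N+k)\le N(n-\ell),\tag{A.2}$$
because (A.2) already implies $N-1\le n-\ell$. We check the supposition in each case.

(a) If $I$ uses $1+x_a$ outcome values under treatment $a$, then
$$\rho(I)\le\frac{\prod_a(1+x_a)-1}{\sum_ax_a}.$$
As a function of one $x_a$, the bound has the form $(P(1+x_a)-1)/(Q+x_a)$. Here either $Q\ge1$, or $Q=0$ and $P=1$. In both cases $PQ\ge P-1$, so the bound is nondecreasing in $x_a$. It is largest when every $x_a=L-1$, where it equals $\rho(\mathcal U)$. Now use $n-\ell=J(L-1)r$ in (A.2).

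(b) View cells as vertices and types as edges. The graph is a path with three edges, so $\rho(I)\le1=\rho(\mathcal U)$. Use $N=3$ and $n-\ell=2r$.

(c) Complete mediation excludes the four types in which $Y$ changes while $S$ does not. The graph is $K_{4,4}$ minus a perfect matching, which is the cube. It is planar and bipartite, so $|I|\le2c(I)-4$ when $c(I)\ge3$. Since $c(I)\le8$, we get $\rho(I)\le11/6=\rho(\mathcal U)$. Use $N=12$ and $n-\ell=6r$. □

### A.4 Proof of Theorem 3

Relabel $u_1,u_2,u_4,u_3$ as $0,1,2,3$ modulo 4. Let cell $i$ be the cell that contains types $i$ and $i+1$. Cells $i$ and $i+2$ then have the same treatment value.

For $R=j$ in cell $i$, let $\omega_i(j)$ be the probability of type $i+1$, and let $m_i(j)$ be the mean of $Z$. Then
$$m_i(j)=(1-\omega_i(j))q_i+\omega_i(j)q_{i+1}+BH_i(j).\tag{A.3}$$

**Step 1: It suffices to treat $\Pi$.** The PCs are determined by $\Pi$ and $p(o)$. Conversely, suppose that $\Pi$ is not identifiable on a set of positive measure. Then the same holds for some entry $\pi_u(o)$.

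The model is invariant under the symmetries of the four-cycle and under permutations of the values of $R$ within a cell. These act transitively on compatible pairs $(o,u)$. So every compatible entry fails to be identifiable on a set of positive measure.

This failure does not depend on $p(o)$. Each PC is an observable positive multiple of $\sum p(o)\pi_{u_2}(o)$, summed over a fixed set of states. If two competitors differ in one of these entries, their sums differ for almost every $p(o)$. By Fubini's theorem, that PC is not generically identifiable.

**Step 2: The case $d\ge k+3$.** Apply Theorem 2 and Corollary 1(a).

**Step 3: The case $d\le k+1$.** If $d\le k$, then $B$ is generically onto, and any small change of $\Pi$ can be offset by changing $H$.

If $d=k+1$, then generically the orthogonal complement of the columns of $B$ is spanned by one vector $f$, and the numbers $f^\top q_i$ are distinct. Equation (A.3) gives
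$$\omega_i(j)=\frac{f^\top m_i(j)-f^\top q_i}{f^\top q_{i+1}-f^\top q_i}.$$
Move $q_1$ slightly along $f$, and recompute the weights by this formula. This changes $\omega_0$. The remaining discrepancy in (A.3) lies in the column space of $B$, and it can be offset by changing $H$.

In both cases, Lemma A.1 shows that $\Pi$ is not identifiable.

**Step 4: Identification for $d=k+2$.** Call a two-dimensional subspace $F\subseteq\mathbb R^d$ *admissible* if, for every $i$, it contains a nonzero $f$ such that $f^\top m_i(j)$ does not depend on $j$. This is a property of the observed law. In any representation, every plane orthogonal to the columns of $B$ is admissible: take $f$ orthogonal to $q_{i+1}-q_i$.

**Lemma A.2.** *Suppose that $F$ is the only admissible plane. Suppose also that the projections of $m_i(1),\dots,m_i(r)$ on $F$ affinely span a line $\lambda_i$, and that consecutive lines are not parallel. Then all representations have the same $\Pi$, the same column space $F^\perp$ of $B$, and the same projections of the $q_i$ on $F$.*

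*Proof.* The orthogonal complement of the columns of $B$ has dimension at least two, and all its planes are admissible. So it equals $F$. Projecting (A.3) shows that the projections of $q_i$ and $q_{i+1}$ are distinct points of $\lambda_i$. Hence $q_i$ projects to $\lambda_{i-1}\cap\lambda_i$, and (A.3) then determines the weights. □

Generically, $B$ has rank $k$. Let $F_0$ be the orthogonal complement of its columns. Generically, the projections $e_i$ of $q_{i+1}-q_i$ on $F_0$ are nonzero and pairwise nonparallel, and each $\omega_i$ is nonconstant. Lemma A.2 thus applies once $F_0$ is the only admissible plane. This is trivial for $k=0$, so let $1\le k\le2r-5$.

Let $\eta_i(j)$ be the projection of $m_i(j)$ on $F_0^\perp$. Define the linear map
$$\Xi_i:F_0^\perp\to\mathbb R^r/\operatorname{span}\{\mathbf 1,\omega_i\},\qquad \beta\mapsto\big(\beta^\top\eta_i(j)\big)_j.$$
Given $(\Pi,q,B)$, the four $(r-2)\times k$ matrices $\Xi_i$ form a surjective affine function of $H$. They may therefore be taken jointly generic. If $f=\alpha+\beta$, with $\alpha\in F_0$ and $\beta\in F_0^\perp$, is constant on cell $i$, then $\Xi_i\beta=0$.

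Suppose that $F\ne F_0$ is admissible, and let $\bar F$ be its projection on $F_0^\perp$.

* *$\dim\bar F=1$.* Then $F\cap F_0$ is spanned by one vector $\alpha$. It is constant on cell $i$ only if $\alpha\perp e_i$, which holds for at most one $i$. For the other three cells, the constant vector has $\beta\neq0$, so $\Xi_i\bar F=0$. But two generic matrices $\Xi_i$ have no common kernel, since $k\le2(r-2)$.

* *$\dim\bar F=2$.* Then every $\Xi_i$ has rank at most one on $\bar F$. For a fixed plane, this has codimension $r-3$ for each $i$. The planes form a manifold of dimension $2(k-2)<4(r-3)$. So the quadruples $(\Xi_i)$ that admit such a plane form a null set.

Thus $F_0$ is generically the only admissible plane.

**Step 5: Non-identification for $d=k+2$ and $k\ge\max\{1,2r-4\}$.** Call a representation *regular* if the derivative of the map $(\Pi,q,B,H)\mapsto m$ is onto there. It suffices to find an array $m$ that has a regular representation and a second representation with a different $\Pi$.

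To see this, set $h(o,u)=H(o)$ in both. An invertible affine map sends the finitely many points $q_u+BH(o)$ into the interior of the probability simplex. Both representations then give points of $\mathcal M(d,k)$. By the implicit function theorem, every parameter near the second has a competitor near the first. So identification fails on an open set.

Consider a representation with
$$q_i=(\zeta_i,0),\qquad B=\begin{pmatrix}0\\ I_k\end{pmatrix},\qquad H=\eta,$$
where $\zeta_i\in\mathbb R^2$. Assume that the sides $e_i=\zeta_{i+1}-\zeta_i$ are nonzero and pairwise nonparallel, and that each $\omega_i$ is nonconstant. Let $\nu_i$ be a nonzero normal to $e_i$.

Varying $H$ gives all variations of the last $k$ coordinates of $m$. Varying $\omega_i$ gives all variations along $e_i$. Varying the $\zeta_i$ gives $\operatorname{span}\{\mathbf 1,\omega_i\}$ in the normal component of each cell independently, because $\nu_{i-1}^\top\dot\zeta_i$ and $\nu_i^\top\dot\zeta_i$ can be chosen freely. Finally, we may vary the upper $2\times k$ block of $B$ by a matrix $\Gamma$. The representation is therefore regular if the map
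$$\Gamma\longmapsto\Big(\big(\nu_i^\top\Gamma\eta_i(j)\big)_j \bmod \operatorname{span}\{\mathbf 1,\omega_i\}\Big)_{i=0}^3\tag{A.4}$$
is onto.

*Let $r=2$.* The target of (A.4) is zero, so the representation is regular. Take the first coordinate of $\eta$ to be the indicator of cell 0, and choose $v\in\mathbb R^2$ not parallel to $e_0$.

Change coordinates by adding $\varepsilon v$ times this indicator to the first two coordinates of $m$. This translates the line of cell 0 and fixes the other three. For small $\varepsilon\ne0$, the four lines bound a quadrilateral whose sides still contain the points in their interiors. This gives a second representation. Vertex 1 has moved and vertex 2 has not, so $\omega_1$ has changed.

*Let $r\ge3$.* First take $k=2r-4$. Choose $r-1$ planar quadrilaterals $\zeta^\sigma$, each with pairwise nonparallel nonzero sides $e_i^\sigma$. Choose them so that the cross-ratio of the four side directions for $\sigma=1$ differs from that for every $\sigma\ge2$. This is possible because any four distinct directions are the side directions of some quadrilateral.

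Choose $\omega_i^\sigma\in(0,1)^r$ so that $\mathbf 1,\omega_i^1,\dots,\omega_i^{r-1}$ is a basis of $\mathbb R^r$ for each $i$. Define
$$m_i(j)=\big(\zeta_i^\sigma+\omega_i^\sigma(j)\,e_i^\sigma\big)_{\sigma=1}^{r-1}\in\mathbb R^{2r-2}.$$
Each block $\sigma$ gives a representation with weights $\omega^\sigma$, in which the other blocks are the contamination. These representations have different $\Pi$.

For the first one, split $\Gamma$ into $2\times2$ blocks $\Gamma_\sigma$, $\sigma\ge2$. By the choice of the basis, (A.4) is the direct sum of the maps
$$\Gamma_\sigma\mapsto(\nu_i^\top\Gamma_\sigma e_i^\sigma)_{i=0}^3\in\mathbb R^4.$$
A matrix in the kernel sends each $e_i^\sigma$ into the line spanned by $e_i^1$. It cannot be invertible, since the cross-ratios differ. It cannot have rank one, since at least three images would then be nonzero and parallel. So each map is bijective, and the first representation is regular.

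For larger $k$, append zero coordinates to $\eta$. Both representations remain, and (A.4) is still onto. □

### A.5 Proof of Theorem 4

*First step.* Fix $w$, and take $(A,Y,R)=(S,Y,X)$. Condition 4 places the conditional law given $w$ in $\mathcal M(d,1)$, with $d\ge4$ and $r=2$. Theorem 3(a) applies, provided that the induced matrix $\Pi$ is generic.

To check this, note that Condition 5 gives
$$p(\cdot\mid x,w,s)=\sum_vp(v\mid x,w,s)\,q_v+b\,\psi(x,w).\tag{A.5}$$
Let $\omega_i$ denote the weights of the link $X\to S$, labelled as in A.4. The $4\times4$ matrix $p(v\mid x,w,s)$ has determinant
$$\pm\Big(\prod_i\omega_i(w)-\prod_i(1-\omega_i(w))\Big),$$
which is generically nonzero. So the four laws in (A.5) form an invertible affine function of $(q_v)_v$. They are therefore generic, and so is $\Pi$. Hence $p(x,w,s,u)$ is generically identifiable.

*Second step.* Take $(A,Y,R)=(X,S,W)$, with $U$ as the proxy. Now $d=3$ and $k=1$. Since $W$ has at least three values, the following hold generically, in the notation of A.4:

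* $b\ne0$, and the projected sides $e_i$ are nonzero and pairwise nonparallel;
* $\mathbf 1,\omega_i,\omega_{i+2}$ are linearly independent for each $i$;
* $\psi(x,\cdot)\notin\operatorname{span}\{\mathbf 1,\omega_i\}$ for each cell $i$ with treatment value $x$.

The last property gives $\Xi_i\ne0$. Since $k=1$, every vector that is constant on cell $i$ lies in $F_0$, and it is orthogonal to $e_i$. An admissible plane thus contains two independent vectors of $F_0$ and equals $F_0$.

By Lemma A.2, the weights $p(v\mid x,w,s)$ are identifiable, and hence so is $p(x,w,v)$. The lemma also identifies the line spanned by $b$, and each $q_v$ modulo that line. Two competing explanations therefore satisfy
$$p'(u\mid x,w,v)-p(u\mid x,w,v)=b(u)\{\gamma_v+\varphi(x,w)\}$$
for some numbers $\gamma_v$ and $\varphi(x,w)$.

The average of this difference over $v$ given $(x,w,s)$ is zero. For the two cells with treatment value $x$, this gives an identity of vectors indexed by $w$:
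$$\gamma_i\mathbf 1+(\gamma_{i+1}-\gamma_i)\omega_i=-\varphi(x,\cdot)=\gamma_{i+2}\mathbf 1+(\gamma_{i+3}-\gamma_{i+2})\omega_{i+2}.$$
By linear independence, all four $\gamma_v$ equal one constant $\gamma$. Then $\varphi=-\gamma$, and the difference vanishes. Thus $p(x,w,u,v)$ is identifiable.

Finally, $Y_x=Y_{S_x}$ makes $(Y_{x_0},Y_{x_1})$ a function of $(U,V)$. So $p(x,u,v)$ determines the three PCs. □

## B ESTIMATION

Assume Conditions 1–3, independent and identically distributed observations, and $E\|Z\|^2<\infty$. Assume also that $D_0=\operatorname{rank}M$ is known.

Let $\widehat M$ be the matrix of sample conditional means, with its leading column of ones. Let $\widehat P$ be the orthogonal projector onto its leading $D_0$ left singular vectors. Define $\widehat\Pi$ by minimizing
$$\sum_u\|(I-\widehat P)\pi_u\|^2+\Big\|\sum_u\pi_u-\mathbf 1\Big\|^2$$
over vectors $\pi_u$ that vanish outside $C_u$.

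At $\widehat M=M$, Condition 3 says exactly that this quadratic function is strictly convex. By Theorem 1, its minimizer is then $\Pi$. The projector is a smooth function of $\widehat M$ near $M$, because the $D_0$-th singular value of $M$ is positive and the remaining ones are zero. Hence $\widehat\Pi$ is also a smooth function of $\widehat M$ near $M$.

By the central limit theorem and the delta method, $\widehat p(o)\widehat\pi_u(o)$ is consistent and asymptotically normal at the parametric rate, possibly with singular covariance. The same holds for the resulting estimators of PN, PS and PNS.
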